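# A Short Convergence Proof for a Simplex Method in Second-Order Cone Programming under a Pivoting Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhadan's primal simplex method for second-order cone programming is considered. Its convergence theorem for regular sequences of iterates is given a short elementary proof under either of two conditions. The first is that no basic component of the dual slack leaves its cone, which the original paper claims is automatic. The second is that the entering reduced cost is within a fixed factor of the most negative one over all cones. Non-degeneracy of the problem and regularity of the solution are not needed. An example shows that the theorem as printed, with neither condition, is false.

**Keywords:** Second-order cone programming · Simplex-type method · Pivoting rule · Convergence

## 1 Introduction

In second-order cone programming (SOCP) the nonnegative orthant of linear programming is replaced by a product of Lorentz cones [1]. The feasible set may then have infinitely many extreme points, so a simplex method may decrease the objective forever without approaching a solution. Simplex-type methods for cone programs were studied by Pataki [2], and for SOCP by Muramatsu [3] and by Hayashi, Okuno and Ito [4].

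Zhadan [5] proposed a direct extension of the primal simplex method. His main result, [5, Theorem 2], asserts that regular sequences of iterates converge. Its proof passes to a limit of the bases and argues that the limit is again a regular basis. We know of no other proof of that theorem.

The method can also be viewed as Dantzig's generalized programming [6] with all non-basic columns dropped (see [7] on column dropping), or as an exchange algorithm of Remez type. The closest earlier work known to us concerns exchange algorithms without the Haar condition: Carasso [8], Laurent and Carasso [9], and Tang [10]. As we recall them, [8] and [10] already obtain convergence in Chebyshev approximation by assuming that no step degenerates. We claim no priority for this principle, and we have not compared their proofs with ours. No result of those papers is used below.

The theorem of [5] cannot be proved exactly as printed, because it has a counterexample. Here it is proved under either of two conditions on the pivots. Condition (A) is the property that [5, Proposition 6] asserts, incorrectly, for every iterate. Thus every run that behaves as described in [5] is covered, whatever the pivoting rule. Condition (B) is Dantzig's rule over all cones, up to a constant factor.

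The proof takes no limit of bases or of dual variables, and it uses no tangent spaces, changes of coordinates or duality theorem. The basic columns are listed in their order of entry. The earlier dual slacks then give a triangular system of inequalities for the current weights. If the objective stalled, this system would force a weight to vanish.

Section 2 contains the definitions and the statement from [5]. Section 3 describes the pivot and bounds the reduced costs. Convergence is proved in Sect. 4. The counterexample, on which the proof does not depend, is in Sect. 5.

## 2 The Problem and Its Regular Bases

Let $K^n=\{[x^0;\bar x]\in\mathbb R\times\mathbb R^{n-1}: x^0\ge\|\bar x\|\}$ and $\mathcal K=K^{n_1}\times\dots\times K^{n_r}$. Consider the problem

$$\min\ \langle c,x\rangle,\qquad \mathcal Ax=b,\qquad x=[x_1;\dots;x_r]\in\mathcal K, \tag{1}$$

where $b\in\mathbb R^m$. As in [5], a solution is assumed to exist. Denote the feasible set by $\mathcal F_P$ and the optimal value by $v_*$. The nonzero components of $x$ are called *basic*, and $J_B(x)$ is the set of their indices.

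Put

$$\tau(x)=\sum_{i=1}^r x_i^0,\qquad \mu(y)=\max_{1\le i\le r}\big(\|\bar y_i\|-y_i^0\big).$$

Then $y\in\mathcal K$ if and only if $\mu(y)\le0$. The Cauchy–Schwarz inequality, applied in each component, gives

$$\langle y,x\rangle\ge-\mu(y)\,\tau(x),\qquad x\in\mathcal K. \tag{2}$$

A *generator* is a vector of $\mathcal K$ with exactly one nonzero component, which has the form $[1;w]$ with $\|w\|=1$ (or equals $1$ if $n_i=1$). The generators form a bounded set, and the minimum of $\langle y,d\rangle$ over all generators $d$ is $-\mu(y)$.

**Definition 1.** A list of generators $d_1,\dots,d_m$ is a *regular basis* if $\mathcal Ad_1,\dots,\mathcal Ad_m$ are linearly independent and $b=\sum_j t_j\mathcal Ad_j$ with all *weights* $t_j>0$. The *point* of the basis is $x=\sum_j t_jd_j\in\mathcal F_P$.

In [5], $\mathrm{ext}_F(\mathcal F_P)$ is the set of extreme points of $\mathcal F_P$ whose basic components all lie on the boundaries of their cones. Such a point is *regular* if it has $m$ basic components. These components, divided by $x_i^0$, form a regular basis. Indeed, a nontrivial relation $\sum_jh_j\mathcal Ad_j=0$ would make both points $x\pm\varepsilon\sum_jh_jd_j$ feasible for small $\varepsilon$, contrary to extremality. Definition 1 is slightly more general, since it allows several generators in one cone.

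A feasible point is *non-degenerate* if $\mathcal A$ maps the tangent space of $\mathcal K$ at that point onto $\mathbb R^m$. Theorem 2 of [5] asserts that the iterates $x^l$ converge to $x^*$ under the following hypotheses.

- **(H1)** All points of $\mathrm{ext}_F(\mathcal F_P)$ are non-degenerate.
- **(H2)** The solution $x^*$ is unique and is a regular point of $\mathrm{ext}_F(\mathcal F_P)$.
- **(H3)** All iterates are regular points of $\mathrm{ext}_F(\mathcal F_P)$.
- **(H4)** The set $\mathcal F_P(x^0)=\{x\in\mathcal F_P:\langle c,x\rangle\le\langle c,x^0\rangle\}$ is bounded.

## 3 Updating of a Regular Basis

Let $x$ be the point of a regular basis. The dual variable $u$ and the dual slack $y=c-\mathcal A^Tu$ are uniquely determined by

$$\langle y,d_j\rangle=0,\qquad 1\le j\le m. \tag{3}$$

This is system (12) of [5]. Since $\langle y,x\rangle=0$, and $\mathcal A(z-x)=0$ for feasible $z$, we have

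$$\langle y,z\rangle=\langle c,z\rangle-\langle c,x\rangle,\qquad z\in\mathcal F_P. \tag{4}$$

If $y\in\mathcal K$, the method stops, and $x$ is a solution by (2) and (4).

Otherwise a generator $f$ with *reduced cost* $\langle y,f\rangle<0$ is chosen. Write $\mathcal Af=\sum_jh_j\mathcal Ad_j$ and move from $x$ along $f-\sum_jh_jd_j$ until the weight of some $d_j$ vanishes. This must happen, because the objective decreases linearly and is bounded below. That $d_j$ is deleted, and **$f$ is appended at the end of the list**.

In [5], $f$ is $\sqrt2$ times a Jordan frame vector of some $y_k\notin K^{n_k}$ that has a negative spectral coefficient. Proposition 6 of [5] claims that $k$ is never basic. We allow any $k$.

**Definition 2.** A sequence $\{x^l\}$ generated in this way, and continued as long as the dual slack is outside $\mathcal K$, is *regular* if all its bases are regular.

Hypothesis (H3) implies regularity. Indeed, each new point has $m$ basic components and is a combination of the $m$ listed generators, so these form its regular basis.

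We mark the objects of iteration $l$ by a superscript $l$, and put $v_l=\langle c,x^l\rangle$ and $\mu_l=\mu(y^l)$. In a regular sequence, (3) and (4) give

$$v_{l+1}-v_l=\langle y^l,x^{l+1}\rangle=t_m^{l+1}\langle y^l,f^l\rangle<0. \tag{5}$$

**Proposition 1.** *For an infinite regular sequence there is $M>0$ such that $\langle y^l,d\rangle\le M(1+\mu_l)$ for all $l$ and all generators $d$.*

*Proof.* The initial weights are positive. Hence there is $\varepsilon>0$ such that, for every generator $d$, the vector $b-\varepsilon\mathcal Ad$ has nonnegative coordinates with respect to $\mathcal Ad_1^0,\dots,\mathcal Ad_m^0$. These coordinates define a vector $z\in\mathcal K$, bounded independently of $d$, with $\varepsilon d+z\in\mathcal F_P$. By (4) and (2),

$$\varepsilon\langle y^l,d\rangle=\langle c,\varepsilon d+z\rangle-v_l-\langle y^l,z\rangle\le\langle c,\varepsilon d+z\rangle-v_*+\mu_l\,\tau(z).$$

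Since $d$ and $z$ are bounded and $\mu_l>0$, the claim follows. $\square$

## 4 Convergence of Regular Sequences

Consider the following two conditions on a sequence.

- **(A)** At every iteration, $y_i^l\in K^{n_i}$ for all $i\in J_B(x^l)$.
- **(B)** There is $\gamma\in(0,1]$ such that $\langle y^l,f^l\rangle\le-\gamma\mu_l$ at every pivot.

Condition (B) holds with $\gamma=1$ if the most negative spectral coefficient among all $r$ components of $y^l$ is always chosen.

**Theorem 1.** *Let $\{x^l\}$ be a regular sequence satisfying (A) or (B). Then either it ends at a solution of (1), or it is infinite and $v_l\to v_*$. Under (A) it is finite. If the solution $x^*$ is unique and $\mathcal F_P(x^0)$ is bounded, then the sequence ends at $x^*$ or converges to $x^*$.*

In particular, (H1)–(H4) together with (A) or (B) give the conclusion of [5, Theorem 2]. Neither (H1) nor the regularity of $x^*$ is used.

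*Proof.* A finite sequence ends at a solution, as shown in Sect. 3.

Let (A) hold. If $J_B(x^s)=J_B(x^l)$ with $s<l$, then $v_l-v_s=\langle y^s,x^l\rangle\ge0$, contrary to (5). So no index set is repeated, and the sequence is finite.

Let (B) hold, let the sequence be infinite, and suppose that $v_l\downarrow\bar v>v_*$. For a solution $x^*$, formulas (4) and (2) give

$$0<\bar v-v_*\le-\langle y^l,x^*\rangle\le\mu_l\,\tau(x^*).$$

By this and Proposition 1, there are $\delta,C>0$ such that, for all $l$ and all generators $d$,

$$\mu_l\ge\delta,\qquad \langle y^l,d\rangle\le C\mu_l. \tag{6}$$

Regard a generator that re-enters the basis as a new member. Let $p$ be the number of members that never leave. Since pivoting continues forever, $p<m$. Only finitely many members enter before any given iteration, and those that are not permanent eventually leave. Hence, for large $l$, the permanent members $d_1,\dots,d_p$ occupy the first $p$ positions. For the same reason, each $d_j^l$ with $j>p$ entered as $f^s$ at an iteration $s=s(j,l)<l$ that tends to infinity with $l$.

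Fix $j>p$. The members preceding $d_j^l$ were already in the basis at iteration $s$, so they are orthogonal to $y^s$. Therefore (4), (B) and (6) give

$$v_l-v_s=\langle y^s,x^l\rangle\le-\gamma\mu_s\,t_j^l+C\mu_s\sum_{i>j}t_i^l .$$

Consequently,

$$\gamma\,t_j^l\le\frac{v_s-\bar v}{\delta}+C\sum_{i>j}t_i^l. \tag{7}$$

The first term on the right tends to zero as $l\to\infty$. Taking $j=m,m-1,\dots,p+1$ in turn, we obtain $t_j^l\to0$ for every $j>p$.

Thus $b=\sum_jt_j^l\mathcal Ad_j^l$ is a limit of vectors in the linear span of $\mathcal Ad_1,\dots,\mathcal Ad_p$, and so belongs to that span. Coordinates in a basis are unique, so $t_m^l=0$ for large $l$. This contradicts regularity, and hence $v_l\to v_*$.

Finally, every limit point of $\{x^l\}$ is feasible with value $v_*$. If $\mathcal F_P(x^0)$ is bounded and the solution is unique, it follows that $x^l\to x^*$. $\square$

## 5 The Case Where Only Non-basic Components Enter

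Relying on its Proposition 6, the paper [5] lets only non-basic components enter. We first show that this restriction rules out infinite convergence altogether.

**Proposition 2.** *An infinite sequence that satisfies (H3), and in which only non-basic components enter, does not converge.*

*Proof.* Suppose $x^l\to\bar x$. For all large $l$, every $i\in J_B(\bar x)$ is basic at $x^l$, so its single generator no longer changes. Hence $\bar x$ is a linear combination of the members of the $l$-th basis. Since $\mathcal A\bar x=b$, we get $\bar x=x^l$ for all large $l$, contrary to (5). $\square$

Such infinite sequences exist under all the hypotheses of [5].

**Proposition 3.** *There are a problem (1) and a starting point for which every pivot of the method of [5] is forced and (H1)–(H4) hold, but the sequence is infinite and stays away from $x^*$.*

*Proof.* Take four components $x_i=[p_i;q_i;w_i]\in K^3$ and the problem

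$$\begin{gathered}\min\ -(w_1+w_2+w_3+w_4),\\ p_1+p_2+p_3=1,\qquad q_1+q_2+q_3=0,\qquad p_4-q_1+q_2=2.\end{gathered} \tag{8}$$

The three equations are independent. Every feasible point has $1\le p_4\le3$, so the feasible set is bounded and (H4) holds. Write $g(\varphi)=[1;\sin\varphi;\cos\varphi]$.

*Hypothesis (H1).* The tangent space of $K^3$ at a positive multiple of $g(\varphi)$ is spanned by $g(\varphi)$ and $g'(\varphi)$. The fourth component is always basic and contributes $[0;0;1]$ to the image under $\mathcal A$. In the first two rows, a basic component $i\le3$ with angle $\varphi$ contributes $[1;\sin\varphi]$ and $[0;\cos\varphi]$. These span $\mathbb R^2$ unless $\cos\varphi=0$. If $\cos\varphi=0$ for all such components, the second equation forces both $[1;1]$ and $[1;-1]$ to occur. In either case the image is $\mathbb R^3$.

*Hypothesis (H2).* The vector $u^*=[-\sqrt2;0;-1]$ has dual slack $y^*\in\mathcal K$ with components

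$$[\sqrt2;-1;-1],\qquad[\sqrt2;1;-1],\qquad[\sqrt2;0;-1],\qquad[1;0;-1].$$

For feasible $x$ we have $\langle c,x\rangle+2+\sqrt2=\langle y^*,x\rangle\ge0$. Equality forces $x_3=0$ and fixes the directions of the other components. The equations in (8) then give the unique solution

$$x^*=\Big[\tfrac12g(\tfrac\pi4);\ \tfrac12g(-\tfrac\pi4);\ 0;\ \big(2+\tfrac1{\sqrt2}\big)g(0)\Big].$$

It is extreme because it is the unique solution, and it has $m=3$ basic components, all on the boundary. Also $u^*$ solves the dual problem, whose solvability is a standing assumption in [5].

*The sequence and (H3).* Put $\varphi_l=(-1/2)^l$. Say that a feasible point has *type $l$* if two of $x_1,x_2,x_3$ are positive multiples of $g(\varphi_l)$ and $g(\varphi_{l+1})$, the third is zero, and $x_4$ is a positive multiple of $g(\pi/2)$.

The numbers $\sin\varphi_l$ and $\sin\varphi_{l+1}$ have opposite signs. So each placement of the two directions gives exactly one point of type $l$. Its three columns $\mathcal Ad_j$ are independent, so it is a regular point of $\mathrm{ext}_F(\mathcal F_P)$. Start at a point of type $0$.

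At a point of type $l$, put $\psi=\varphi_{l+2}$ and $h=\frac34\varphi_l$. Then $\varphi_l=\psi+h$ and $\varphi_{l+1}=\psi-h$. The solution of (3) is $u=[-\cos h/\cos\psi;\ \tan\psi;\ 0]$, with

$$y_1=y_2=y_3=\frac{[\cos h;-\sin\psi;-\cos\psi]}{\cos\psi},\qquad y_4=[0;0;-1].$$

Indeed, $\langle y_1,g(\varphi)\rangle=(\cos h-\cos(\varphi-\psi))/\cos\psi$ vanishes at $\varphi=\psi\pm h$, and $\langle y_4,g(\pi/2)\rangle=0$.

There is only one non-basic component. The spectral coefficients of its slack are positive multiples of $\cos h+1$ and $\cos h-1$. Only the second is negative, and its generator is $g(\varphi_{l+2})$, which must therefore enter. The pivot ends at the point of type $l+1$ at which the weight of $g(\varphi_l)$ is zero. So the sequence is infinite and satisfies (H3).

All iterates have $w_4=0$. Hence $v_l\ge-1$ for every $l$, whereas $v_*=-2-\sqrt2$. $\square$

The example also locates the gaps in [5]. The basic slack $y_4$ is outside $K^3$, so Proposition 6 of [5] and condition (A) fail. The entering reduced costs tend to zero while $\mu_l\ge1$, so (B) fails as well.

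Moreover, the feasible point $[g(0);0;0;2g(0)]$ is extreme and non-degenerate, but not regular. The proof in [5] infers regularity of a limit point from its non-degeneracy. Adding a pivoting rule would therefore not, by itself, repair that proof.

## 6 Conclusion

The convergence theorem of [5] is false as printed. It becomes true, with fewer of its other hypotheses, once (A) or (B) is assumed. The proof rests on the identity (4) and the triangular inequalities (7). As in [5], regularity of the sequence is an assumption, and irregular bases are not treated.

## References

1. Alizadeh, F., Goldfarb, D.: Second-order cone programming. *Math. Program.* **95**, 3–51 (2003)
2. Pataki, G.: Cone-LP's and semidefinite programs: geometry and a simplex-type method. In: IPCO 1996. LNCS, vol. 1084, pp. 162–174. Springer, Heidelberg (1996)
3. Muramatsu, M.: A pivoting procedure for a class of second-order cone programming. *Optim. Methods Softw.* **21**(2), 295–314 (2006)
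4. Hayashi, S., Okuno, T., Ito, Y.: Simplex-type algorithm for second-order cone programming via semi-infinite programming reformulation. *Optim. Methods Softw.* **31**, 1272–1297 (2016)
5. Zhadan, V.: A variant of the simplex method for second-order cone programming. In: Mathematical Optimization Theory and Operations Research (MOTOR 2019). LNCS, vol. 11548. Springer, Cham (2019)
6. Dantzig, G.B.: Linear Programming and Extensions. Princeton University Press, Princeton (1963)
7. Murphy, F.H.: Column dropping procedures for the generalized programming algorithm. *Manage. Sci.* **19**(11), 1310–1321 (1973)
8. Carasso, C.: Étude de l'algorithme de Rémès en l'absence de conditions de Haar. *Numer. Math.* **20**, 165–178 (1972)
9. Laurent, P.J., Carasso, C.: An algorithm of successive minimization in convex programming. *RAIRO Anal. Numér.* **12**(4), 377–400 (1978)
10. Tang, P.T.P.: A fast algorithm for linear complex Chebyshev approximations. *Math. Comp.* **51**, 721–739 (1988)
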